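\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\num}{\mathrm{num}}
\newcommand{\adom}{\mathrm{adom}}
\newcommand{\mula}{\mu\mathcal{L}_A^{\mathrm{EQL}}}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\AG}{\mathsf{AG}\,}
\newcommand{\At}[1]{\mathsf{At}(\mathit{#1})}
\newcommand{\Yes}{\mathsf{Yes}}
\newcommand{\No}{\mathsf{No}}
\newcommand{\Arg}{\mathsf{Arg}}
\newcommand{\Test}{\mathit{Test}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Ram}{\mathrm{Ram}}
\newcommand{\cz}{\mathsf{c}_0}
\newcommand{\co}{\mathsf{c}_1}
\newcommand{\pick}{\mathbf{pick}\ }
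\newcommand{\req}{\mathbf{require}\ }
\newcommand{\any}{:={?}}
\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\TOWER}{\textsc{Tower}}

\title{Synthesis of Inconsistency Management\\
for Bounded Knowledge and Action Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inconsistency-aware Golog Knowledge and Action Bases (GKABs) have been verified
under repair semantics that are fixed in advance. We ask whether there is
\emph{any} way of repairing that makes a given GKAB correct. A repair policy is
an arbitrary function, possibly noncomputable, that selects one admissible
repair of each update. It must enforce a first-order $\mu$-calculus property and
keep at most $b$ undistinguished individuals in each state. We show that if a
policy does so on every infinite subdomain, then so does one that only compares
individuals in an order of type $\omega$. For universal properties the condition
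on subdomains holds automatically, and for one such property every correct
policy defines an order of type $\omega$. With $b$ in unary and services of
bounded arity, synthesis is \NEXP-complete for universal properties. If
correctness on all infinite subdomains is required, it is \NEXP-complete for the
whole logic under deterministic services, and \TOWER-complete under arbitrary
services for the closure of universal properties under first-order, next-state
and reachability operators. The other combinations of these fragments, services
and correctness notions are undecidable.
\end{abstract}

\section{Introduction}

Knowledge and Action Bases (KABs) \cite{JAIR13} describe processes that modify a
Description Logic knowledge base and obtain new individuals from external
services. When an update contradicts the ontology, it can be rejected or
repaired \cite{CKMSZ13}. Calvanese, Montali and Santoso \cite{CMS15} made this
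choice a parameter of the execution semantics of Golog-KABs (GKABs), called a
\emph{filter}. They compiled three repair-based filters into standard KABs, and
obtained decidability of verification for run-bounded systems. Their aims were
to get away from techniques tailored to one semantics, and to understand how
much power inconsistency management adds.

For mechanisms in general, both questions remain. An implementation has to
commit to one repair, typically by consulting priorities or other information
about individuals \cite{MPPSS08,SCM12}. A process may be correct under some of
these mechanisms and not under others, and its designer needs to know whether a
suitable one exists. The usual abstractions \cite{PODS13,CDMP18} rely on
\emph{genericity}, that is, invariance under renaming of individuals. They do
not apply, since choosing between two symmetric repairs already violates
genericity. Fixing a data domain, such as a dense order \cite{CDM15}, does not
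tell us whether a richer domain would have helped.

We consider all stateless mechanisms at once, by:
\emph{(i)}~Proving that, for bounded systems, a mechanism that is correct on
every infinite subdomain can be replaced by a finite table that compares
individuals in an order of type $\omega$. For universal properties this covers
every correct mechanism.
\emph{(ii)}~Showing that some specifications can be met only by defining such an
order.
\emph{(iii)}~Deciding whether a correct mechanism exists, and constructing one,
with tight complexity bounds in three settings. One of them is the setting of
\cite{CMS15}, with run-bounded systems and the whole logic, where we ask for
correctness on every infinite subdomain.
\emph{(iv)}~Proving undecidability for the remaining combinations of our
assumptions.

Several tools come from other areas. Ramsey's theorem has been used to obtain
order-invariant models of universal sentences \cite{Ram30}, local algorithms
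\cite{NS95}, and solutions of infinite constraint problems \cite{KKOT15}. For
transition systems over the ordered integers, universal CTL$^*$ \cite{Cer94} and
the logic $\mathsf{EF}$ \cite{MT16} are decidable, while CTL is not. Exibard,
Filiot and Khalimov solved register games over $(\N,<)$ in which only one player
picks data \cite{EFK21}, and register-bounded synthesis over this domain
\cite{EFK22}. In these results on verification and synthesis the structure on
the data is given, whereas here it is part of what is synthesized. To treat
nested properties we also prove a cut-off theorem for the entire winning region
of a one-sided game. To our knowledge, this theorem and the classification of
repair synthesis are new.

\section{Preliminaries}

We follow \cite{CMS15}, and also admit the nondeterministic services of
\cite{PODS13}.

\subsection{\textit{DL-Lite}$_{\mathcal A}$}

Let $\Delta$ be a countably infinite set of \emph{individuals}. A finite subset
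$\Delta_0$ contains all individuals mentioned in the system or the property. An
\emph{ABox} $A$ is a finite set of facts $N(d)$ and $P(d,d')$, and $\adom(A)$ is
the set of its individuals. A \textit{DL-Lite}$_{\mathcal A}$ \emph{TBox} $T$
consists of positive inclusions, negative inclusions such as
$N\sqsubseteq\neg N'$, and functionality assertions. An ABox is
\emph{$T$-consistent} if it has a model together with $T$. Queries are
\emph{ECQs}: first-order combinations of unions of conjunctive queries, the
latter evaluated under certain answers, with outer quantifiers ranging over
$\adom(A)$. Our upper bounds use only that consistency and query answering take
exponential time and are invariant under renaming of individuals outside
$\Delta_0$.

We identify $\Delta\setminus\Delta_0$ with $\N$ and call its elements
\emph{numbers}. Queries have no access to their order. For a finite object $o$,
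such as an ABox, $\num(o)$ is the set of numbers occurring in $o$. An injection
$h$ from numbers to numbers acts on objects by renaming, and fixes $\Delta_0$.
The \emph{shape} of $o$ is obtained by renaming $\num(o)$ increasingly to an
initial segment of $\N$. So $o$ is determined by its shape and $\num(o)$.
Throughout, ``increasing'' means strictly increasing.

\subsection{Filters}

An \emph{update} $u=\tup{A,F^+,F^-}$ consists of an ABox and the facts to be
added to and deleted from it. A \emph{filter} $f$ assigns to $u$ a set $f(u)$ of
$T$-consistent subsets of $(A\setminus F^-)\cup F^+$. The update is rejected if
$f(u)=\emptyset$. The \emph{b-repair} filter $f_B$ returns all maximal
$T$-consistent subsets.

From now on $f$ is a fixed filter, defined for every TBox. We assume that it is
\emph{generic}, meaning $f(hu)=h(f(u))$ for all injections $h$, and that
$A'\in f(u)$ is decidable in exponential time. Examples are the four filters of
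\cite{CMS15}, repairs of maximum cardinality, and the filter that admits all
consistent subsets.

\subsection{Golog Knowledge and Action Bases}

A \emph{GKAB} $\G=\tup{T,A_0,\Gamma,\delta_0}$ has a TBox, a consistent initial
ABox over $\Delta_0$, a finite set of actions, and a program. All ABoxes are over
its finite vocabulary. An action $\alpha(\vec p)$ is a set of effects
$Q\rightsquigarrow\mathbf{add}\,F^+,\mathbf{del}\,F^-$, which are instantiated
in parallel with all answers to $Q$. Added facts may contain non-nested calls to
\emph{services} from a finite set $\mathcal F$. Parameters and answers take
values in $\adom(A)\cup\Delta_0$. Programs have the form
\[
\delta::=\varepsilon\mid\pick Q(\vec p).\alpha(\vec p)\mid(\delta\,|\,\delta)
\mid\delta;\delta\mid
\mathbf{if}\ \varphi\ \mathbf{then}\ \delta\ \mathbf{else}\ \delta\mid
\mathbf{while}\ \varphi\ \mathbf{do}\ \delta .
\]

Each service is either deterministic or nondeterministic. A \emph{state}
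$s=\tup{A,m,\delta}$ contains a consistent ABox, a map $m$ recording the results
of past deterministic calls, and the remaining program. The initial state is
$s_0=\tup{A_0,\emptyset,\delta_0}$. In a state, the Golog rules of
\cite[Section~3]{CMS15} select an executable action instance and leave a
program $\delta'$. Conditions are tested without taking a transition. The calls
of the action then receive arbitrary results in $\Delta$ that agree with $m$.
This gives an update $u$ and an extended map $m'$. If $f(u)\ne\emptyset$, we
call $\tup{s,u,m',\delta'}$ a \emph{step} from $s$. It may lead to
$\tup{A',m',\delta'}$ for any $A'\in f(u)$.

Injective renamings preserve and reflect steps. By induction on programs,
there is at most one remaining program for each occurrence of $\mathbf{pick}$
in $\delta_0$, besides $\delta_0$ itself.

\subsection{Verification Formalism}

Properties are written in the logic $\mula$ \cite{JAIR13}:
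\[
\Phi::=Q\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists x.\Phi\mid\Diamond\Phi
\mid Z\mid\mu Z.\Phi .
\]
Here $Q$ is an ECQ, and the predicate variable $Z$ has arity $0$ and occurs
positively in $\mu Z.\Phi$. A quantifier ranges over the current active domain,
and its variable keeps its value in later states. We use the duals
$\vee,\forall,\Box,\nu$, and write $\EF\Phi$ for $\mu Z.(\Phi\vee\Diamond Z)$ and
$\AG\Phi$ for $\neg\EF\neg\Phi$.

A formula is \emph{universal} if, in its negation normal form, $\Diamond$ occurs
only in the atom $\Diamond\mathsf{true}$. Both quantifiers and both fixpoints are
unrestricted, so invariance, deadlock freedom, termination and response are
universal. The \emph{nested} formulas are built from universal formulas without
free predicate variables by $\neg$, $\wedge$, $\exists x$, $\Diamond$ and
$\mathsf{EF}$. An example is $\AG\EF Q$.

We use the standard \emph{evaluation game} for formulas in negation normal form
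that bind each variable once. A position $(s,\Psi,v)$ consists of a state, a
subformula, and a valuation of the individual variables in scope. Verifier moves
at $\vee,\exists,\Diamond$, and Refuter at $\wedge,\forall,\Box$. A predicate
variable leads back to its binder. Queries, negated queries and
$\Diamond\mathsf{true}$ end the play and are won by Verifier iff they are true.
This is a parity game: a player who cannot move loses, and Verifier wins an
infinite play iff the largest priority seen infinitely often is even. She wins
iff the formula holds. Moreover, in every parity game with finitely many
priorities, the winner has a positional winning strategy \cite{EJ91,Zie98}.

\section{Repair Policies and Their Synthesis}

A filter says which outcomes are admissible. A policy commits to one of them.

\begin{definition}
A \emph{policy} is a function $\rho$ that selects an ABox $\rho(u)\in f(u)$ for
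every update with $f(u)\ne\emptyset$. It is \emph{ordered} if
$\rho(hu)=h(\rho(u))$ for every increasing $h:\num(u)\to\N$.
\end{definition}

Like a filter, a policy sees only the update. It does not see the remaining
program, the service call map or the history. On the other hand, it may depend
on the identities of individuals in any way, computable or not.

\begin{example}
Let $\mathsf{Owner}$ be a functional role. Consider adding
$\mathsf{Owner}(c,x)$ and $\mathsf{Owner}(c,y)$ to the empty ABox, where
$c\in\Delta_0$ and $x\neq y$ are numbers. Exchanging $x$ and $y$ fixes the update
and exchanges its two b-repairs. Hence no policy for $f_B$ is generic. An
ordered policy can keep the smaller owner.
\end{example}

Let $\Upsilon^\rho$ be the transition system reachable from $s_0$ when each step
$\tup{s,u,m',\delta'}$ leads to its \emph{target} $\tup{\rho(u),m',\delta'}$. For
infinite $D\subseteq\N$, let $\Upsilon^\rho[D]$ be the system in which services
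return values only from the subdomain $\Delta_0\cup D$. A system is
\emph{$b$-bounded} if each of its states contains at most $b$ numbers.

This covers both usual notions of boundedness. If all services are
nondeterministic, then $m$ is empty, and being $b$-bounded for some $b$ is
\emph{state-boundedness}. If all are deterministic, it is
\emph{run-boundedness}, i.e., a uniform bound on the individuals in the ABoxes
of a run. Indeed, $m$ retains every number seen so far, and boundedly many
individuals allow only boundedly many calls.

\begin{definition}
Let $\Phi$ be closed. A policy $\rho$ is a \emph{solution} for $(\G,b,\Phi)$ if
$\Upsilon^\rho$ is $b$-bounded and satisfies $\Phi$. The solution is
\emph{domain independent} if the same holds for $\Upsilon^\rho[D]$, for every
infinite $D\subseteq\N$.
\end{definition}

No promise is made about $\G$: the policy has to ensure boundedness. Domain
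independence says that correctness does not rely on particular individuals being
available to the services. Verification under a generic filter has this property
automatically, because all the subdomains yield isomorphic systems.

For complexity statements, $b$ is written in unary and the arity of services is
at most a constant $a\ge1$. \TOWER{} is the class of problems solvable in time
bounded by a tower of exponentials of elementary height, with completeness under
elementary reductions \cite{Sch16}.

\begin{theorem}\label{thm:main}
Consider the input $(\G,b,\Phi)$.
\begin{enumerate}
\item[(a)] For universal $\Phi$, every solution is domain independent, and
existence of a solution is \NEXP-complete.
\item[(b)] For arbitrary $\Phi$ and deterministic services, existence of a
domain-independent solution is \NEXP-complete.
\item[(c)] For nested $\Phi$, existence of a domain-independent solution is
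\TOWER-complete.
\item[(d)] For nested $\Phi$, existence of a solution is undecidable, with either
kind of service. For arbitrary $\Phi$ and nondeterministic services, existence
of a domain-independent solution is undecidable.
\end{enumerate}
The upper bounds hold for every generic exponential-time filter, and the
algorithms produce an ordered solution. The lower bounds hold for $f_B$ and the
TBox $\{\Yes\sqsubseteq\neg\No\}$.
\end{theorem}

The next three sections establish the ingredients of this theorem.

\section{From Arbitrary to Ordered Policies}

A step from a state with at most $b$ numbers contains at most
$k=b+|\mathcal F|\,(b+|\Delta_0|+1)^a$ numbers. An ordered policy is determined
on the updates of such steps by a finite \emph{table}, which has one entry for
each shape with at most $k$ numbers. On larger shapes it may pick, say, the first
admissible outcome.

\begin{theorem}\label{thm:collapse}
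An instance $(\G,b,\Phi)$ has a domain-independent solution iff it has an
ordered solution. Every ordered solution is domain independent. If $\Phi$ is
universal, so is every solution.
\end{theorem}

\begin{proof}
Let $\rho$ be a domain-independent solution. For $X\subseteq\N$, let $e_X$ be
its increasing enumeration. Colour each set $X$ of size $j\le k$ by the function
\[
u\;\longmapsto\;e_X^{-1}\bigl(\rho(e_Xu)\bigr),
\]
where $u$ ranges over the updates with $\num(u)=\{0,\dots,j-1\}$ and
$f(u)\neq\emptyset$. There are finitely many such updates, each with finitely
many outcomes, so there are finitely many colours. Applying Ramsey's theorem for
$j=1,\dots,k$ gives an infinite $H\subseteq\N$ whose subsets of any one size
$j\le k$ all have the same colour.

Put $\rho'(u)=e_H^{-1}(\rho(e_Hu))$ for updates with at most $k$ numbers.
Genericity gives $\rho'(u)\in f(u)$, and the choice of $H$ makes $\rho'$ commute
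with increasing maps. Extend it to an ordered policy.

We claim that $e_H$ is an isomorphism from $\Upsilon^{\rho'}$ onto
$\Upsilon^\rho[H]$. It fixes $s_0$. Suppose that $s$ and $e_Hs$ are reachable in
the respective systems. Then $s$ has at most $b$ numbers, so its steps have at
most $k$. The map $e_H$ sends these steps bijectively to the steps from $e_Hs$
with numbers in $H$, and it preserves targets by the definition of $\rho'$. The
claim follows by induction on the length of runs. Hence $\rho'$ is a solution.

If $\rho$ is ordered and $D$ is infinite, the same induction shows that $e_D$ is
an isomorphism from $\Upsilon^\rho$ onto $\Upsilon^\rho[D]$. So ordered solutions
are domain independent.

Finally, let $\rho$ be any solution and $\Phi$ universal. As a subsystem of
$\Upsilon^\rho$, the system $\Upsilon^\rho[D]$ is $b$-bounded. Each of its states
that has a step also has one within $D$, obtained by renaming the new numbers.
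Thus $\Diamond\mathsf{true}$ keeps its truth value. In the evaluation game over
$\Upsilon^\rho[D]$, Verifier has all her former moves and Refuter has a subset of
his. Her winning strategy therefore still wins.
\end{proof}

One might hope that a more symmetric structure, such as a dense order, would
also suffice. The following result, proved in Section~\ref{sec:omega}, excludes
this.

\begin{theorem}\label{thm:omega}
For the filter $f_B$, there is a solvable instance with nondeterministic
services and a universal property, together with updates $u_{d,d'}$ and a fact
$\gamma$, such that for every solution $\rho$ the relation
$\{(d,d')\mid\gamma\in\rho(u_{d,d'})\}$ is an order of type $\omega$ on $\Delta$.
No solution commutes with a nontrivial permutation of the numbers.
\end{theorem}

\section{From GKABs to Ordered Games}\label{sec:upper}

By Theorem~\ref{thm:collapse}, only finitely many tables need to be checked.
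Each of them still defines an infinite system, whose behaviour depends on the
distances between numbers. We analyse these systems through games.

An \emph{ordered game} has $n$ \emph{locations}, each with an owner, a priority,
and an arity of at most $r$, where $r\ge1$. A position $(q,X)$ consists of a
location and a set $X\subseteq\N$ whose size is the arity of $q$. The
\emph{pattern} of $(X,Y)$ is this pair up to increasing renaming of $X\cup Y$.
The \emph{type} of an edge $(q,X)\to(q',Y)$ consists of $q$, $q'$ and that
pattern. The game is specified by a set of edge types, and so can be played over
any linear order. It is \emph{one-sided} if $Y\subseteq X$ on Verifier's edges,
and \emph{inflationary} if $X\subseteq Y$ on all edges. If owners are ignored, we
speak of an \emph{ordered graph}.

The \emph{gaps} of $X=\{x_1<\dots<x_j\}$ are the sets
$\{z\mid x_{i-1}<z<x_i\}$ for $1\le i\le j$, where $x_0=-1$. We write
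$X\equiv_KY$ if $|X|=|Y|$ and corresponding gaps have either the same size or
both size at least $K$. The following lemmas are proved in
Appendix~\ref{app:games}.

\begin{lemma}\label{lem:extend}
If $X\equiv_KY$, then corresponding subsets of $X$ and $Y$ are
$\equiv_K$-equivalent. If $X\equiv_{2^j(K+1)-1}Y$ and $X'$ extends $X$ by at most
$j$ numbers, then there is $Y'\equiv_KX'$ such that $(Y,Y')$ has the pattern of
$(X,X')$.
\end{lemma}

\begin{lemma}\label{lem:onesided}
In an ordered graph, the locations reachable from $(q_0,\emptyset)$ can be
computed in time polynomial in $n$ and $2^r$. Whether Verifier wins a one-sided
game from $(q_0,\emptyset)$ is decidable in nondeterministic time polynomial in
$n$ and $2^r$.
\end{lemma}

\begin{lemma}\label{lem:inflationary}
An inflationary game with $p$ priorities can be solved from $(q_0,\emptyset)$ in
time $(n2^{r^2})^{O(p)}$.
\end{lemma}

\begin{lemma}[Cut-off]\label{lem:cutoff}
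For a one-sided game one can compute a number $K$, bounded by a tower of
$O(r^3)$ exponentials over $n+r$, such that $(q,X)$ and $(q,Y)$ have the same
winner whenever $X\equiv_KY$.
\end{lemma}

Decidability in Lemma~\ref{lem:onesided} is known for register games
\cite{EFK21}. We give a short proof because Lemma~\ref{lem:cutoff} builds on it.
To start from a position with $X\neq\emptyset$, we \emph{absorb} the interval
$[0,\max X]$: the part of a position that lies in this interval is recorded in
the location. The result is an ordered game over the larger numbers with at most
$n(\max X+2)^r$ locations.

\smallskip\noindent\textbf{The graph of a table.}
Fix a table $\rho$. Take as positions all states with at most $b$ numbers,
reachable or not, and all steps from them, with shapes as locations. Connect
each state to its steps. Connect each step to its target, unless the target has
more than $b$ numbers, in which case the step \emph{overflows}. Genericity and
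orderedness of $\rho$ make this an ordered graph. Steps have to be positions
because they may contain numbers that the repair discards.

The number $k$ is polynomial in the input, and shapes have polynomial size. So
the table and the graph have exponential size, and the graph is computable in
exponential time. The system $\Upsilon^\rho$ is $b$-bounded iff no overflowing
step is reachable, which we check by Lemma~\ref{lem:onesided}. If the check
succeeds, we delete the overflowing steps. This does not affect truth at
reachable states.

Adding a subformula and a valuation to each position, and playing a modality as
the choice of a step followed by the move to its target, turns the evaluation
game into an ordered game. It has exponentially many locations, arity at most
$k+|\Phi|$, and $O(|\Phi|)$ priorities. The truth of queries and of
$\Diamond\mathsf{true}$ depends only on shapes. The initial position contains no
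numbers.

\subsection{Universal Properties}\label{sec:universal}

For universal $\Phi$, Verifier chooses only disjuncts and elements of the active
domain, so the game is one-sided. We guess the table, check boundedness, and
apply Lemma~\ref{lem:onesided}. This is a \NEXP{} procedure.

\subsection{Deterministic Services}\label{sec:det}

If all services are deterministic, every number in a reachable position occurs
in its current service call map, and this map only grows. The positions with
this property are closed under moves and form an inflationary game, for any
$\Phi$. We guess the table, check boundedness, and apply
Lemma~\ref{lem:inflationary}. This is again a \NEXP{} procedure.

\subsection{Nested Properties}\label{sec:nested}

Reachability between states is decided by a one-sided game. Its positions are
pairs $(P,s')$, where $P$ is a state or step and $s'$ is a state. Refuter moves
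$P$ along the graph. A pair $(s',s')$ has only a self-loop and priority $1$, and
all other pairs have priority $0$. Let $K$ be a cut-off for this game and for
the games of all universal formulas from which $\Phi$ is built.

We claim that each formula $\Psi$ in the construction of $\Phi$ has a threshold
$K_\Psi\ge K$ such that its truth at $(s,v)$ depends only on the shape of $(s,v)$
and the $\equiv_{K_\Psi}$-class of $\num(s,v)$. For universal $\Psi$ this is
Lemma~\ref{lem:cutoff}. Boolean operators and active-domain quantifiers add no
numbers, so the largest threshold of their arguments suffices. A witness for
$\Diamond\Psi$ is a step, and a witness for $\EF\Psi$ is a reachable state. Either
adds at most $k$ numbers. By Lemma~\ref{lem:extend}, the threshold
$2^k(K_\Psi+1)-1$ lets us transfer the witness between equivalent pairs, while
preserving its relation to $s$ and the truth of $\Psi$. This proves the claim,
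with all thresholds below $K^*=2^{k|\Phi|}(K+1)$.

We now evaluate $\Phi$ recursively. The gaps that a witness creates above the
current maximum can be shrunk to size at most $K^*$. So the search for a witness
needs to raise this maximum by at most $k(K^*+1)$. Universal formulas and
reachability are decided by absorption and Lemma~\ref{lem:onesided}. Doing this
for all tables takes time bounded by a tower of polynomial height.

\section{From Flowcharts to GKABs}\label{sec:lower}

For the lower bounds we make the policy act as an unknown relation. The policy
sees the whole ABox, so we must keep it from adapting its answers to the
context.

A \emph{flowchart} is a finite graph with an initial node and a node
$\mathit{err}$ that has no outgoing edge. It has finitely many registers, which
hold individuals, and one relation symbol $R$, the \emph{oracle}. Its nodes and
two constants $\cz,\co$ make up $\Delta_0$. All registers initially hold $\cz$.
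Each edge carries one of the instructions
\[
x:=\mathsf c_i,\qquad x:=y,\qquad x\any,\qquad \req\varphi,\qquad
x:=R(y_1,\dots,y_j).
\]
The third assigns an arbitrary individual. In the fourth, $\varphi$ is a Boolean
combination of equalities between registers and constants. A \emph{skip} edge
requires $\mathsf{true}$. The last instruction assigns $\co$ if the tuple is in
$R$, and $\cz$ otherwise. Conditions that mention $R$ are evaluated through
auxiliary registers.

We translate a flowchart into a GKAB with TBox $\{\Yes\sqsubseteq\neg\No\}$ and
filter $f_B$. A configuration is represented by $\mathsf{At}(c)$ for its node
$c$, and by one fact $X(d)$ for each register $x$ with content $d$. The program
is $\mathbf{while}\ \mathsf{true}\ \mathbf{do}\ (\delta_1|\cdots|\delta_l)$, with
one alternative for each edge $c\to c'$.

An edge that does not use the oracle becomes a single action invocation. It is
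guarded by $\mathsf{At}(c)$ and by its condition, if any, where $x=y$ is
expressed as $\exists w.X(w)\wedge Y(w)$. The action replaces $\mathsf{At}(c)$ by
$\mathsf{At}(c')$ and overwrites the assigned register, if any. Each edge $e$
labelled $x\any$ uses its own service call $g_e(\cz)$.

An edge labelled $x:=R(y_1,\dots,y_j)$ becomes
\begin{align*}
&\pick\mathsf{At}(c).\mathit{load}();\ \mathit{ask};\
\mathbf{if}\ \Yes(\cz)\ \mathbf{then}\ \eta_1\ \mathbf{else}\ \eta_0,
\quad\text{where}\\
&\eta_i\;=\;\mathit{store}_i\ \big|\
\bigl(\mathit{wipe};\ \mathit{ask};\ \pick\psi_i.\mathit{error}()\bigr),
\qquad \psi_1=\No(\cz),\quad\psi_0=\Yes(\cz).
\end{align*}
Omitted guards are $\mathsf{true}$, and the actions are as follows.
\begin{itemize}
\item $\mathit{load}$ deletes $\mathsf{At}(c)$ and copies each $y_i$ into a
concept $\Arg_i$.
\item $\mathit{ask}$ adds $\Yes(\cz)$ and $\No(\cz)$. The policy keeps exactly one
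of them. No other action causes an inconsistency.
\item $\mathit{store}_i$ deletes the answer and the $\Arg$ facts, sets $x$ to
$\mathsf c_i$, and adds $\mathsf{At}(c')$.
\item $\mathit{wipe}$ deletes everything except the $\Arg$ facts, and
$\mathit{error}$ adds $\At{err}$.
\end{itemize}
The second alternative of $\eta_i$ is an \emph{audit}. It repeats the question
without its context, while the first answer is kept in the remaining program.
The second $\mathit{ask}$ always produces the update
\[
u_{\vec d}=\tup{\{\Arg_1(d_1),\dots,\Arg_j(d_j)\},\{\Yes(\cz),\No(\cz)\},
\emptyset}.
\]
For a policy $\rho$, let
$R_\rho=\{\vec d\mid\Yes(\cz)\in\rho(u_{\vec d})\}$. We say that a system
\emph{follows} $R$ if all executions of $\mathit{ask}$ in it are answered
according to $R$.

\begin{lemma}\label{lem:flow}
Suppose that all services are nondeterministic, or that all are deterministic
and the flowchart is acyclic. Let $b$ be its number of registers and edges.
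\begin{enumerate}
\item[(i)] For every policy $\rho$, the system $\Upsilon^\rho$ is $b$-bounded. If
it satisfies $\AG\neg\At{err}$, it follows $R_\rho$.
\item[(ii)] For every relation $R$ there is a policy $\rho_R$ such that
$\Upsilon^{\rho_R}$ follows $R$.
\item[(iii)] If $\Upsilon^\rho[D]$ follows $R$, then, up to duplication of
states, it is the configuration graph of the flowchart over
$(\Delta_0\cup D,R)$, with the oracle edges subdivided and finite dead-end
branches attached to them. The extra states contain no $\mathsf{At}$ fact.
\end{enumerate}
\end{lemma}

\begin{proof}
With nondeterministic services, all numbers in a state come from the registers
of one configuration. In an acyclic flowchart, each service is called at most
once in a run. So there is at most one number per edge, and determinism does not
constrain the results.

Audits are answered according to $R_\rho$ by definition. If a first answer
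differed from $R_\rho$, its audit would reach $\At{err}$. This proves (i). For
(ii), let $\rho_R$ keep $\Yes(\cz)$ exactly when the $\Arg$ facts spell a tuple
of $R$. For (iii), every audit gets the same answer twice, so it blocks at the
guard $\psi_i$. The remaining transitions execute the instructions.
\end{proof}

\subsection{Acyclic Flowcharts}\label{sec:acyclic}

\textbf{\NEXP-hardness.}
The following problem is \NEXP-complete \cite{BFL91}. Given a Boolean formula
$\beta$, decide whether some function $R:\{0,1\}^j\to\{0,1\}$ satisfies
$\beta(\vec z,\vec w_1,\vec w_2,\vec w_3,R(\vec w_1),R(\vec w_2),R(\vec w_3))$ for
all bit vectors $\vec z,\vec w_1,\vec w_2,\vec w_3$. The flowchart chooses the
bits among $\cz,\co$, asks the oracle three times, and moves to $\mathit{err}$ if
$\beta$ is false. By Lemma~\ref{lem:flow}, a solution for $\AG\neg\At{err}$
exists iff $R$ does. No service is used, so every solution is domain
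independent.

\smallskip\noindent\textbf{Undecidability without domain independence.}
Satisfiability is undecidable for equality-free sentences
$\forall\vec x\exists\vec y.\beta$ with $\beta$ quantifier-free and one binary
relation \cite{BGG97}. A satisfiable sentence of this kind has a countably
infinite model. The flowchart executes $\vec x\any$, visits a node
$\mathit{req}$, executes $\vec y\any$ and $\req\beta$, and ends in a node
$\mathit{ack}$. By Lemma~\ref{lem:flow}, the nested property
\[
\AG\neg\At{err}\ \wedge\ \AG\bigl(\At{req}\to\EF\At{ack}\bigr)
\]
has a solution iff the sentence has a model with universe $\Delta$. The
flowchart is acyclic, so this holds for either kind of service.

\subsection{Enforcing an Order of Type $\omega$}\label{sec:omega}

From now on services are nondeterministic, and the oracle is a binary relation
$\prec$. The initial node has a skip edge to a node $\mathit{ord}$, from which
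one of three branches is chosen:
\begin{enumerate}
\item $x,y,z\any$, and move to $\mathit{err}$ if these elements violate
irreflexivity, transitivity or totality of $\prec$;
\item $x\any$, and repeat forever $(y\any;\ \req y\prec x;\ x:=y)$;
\item $x,z\any$, and repeat forever $(y\any;\ \req x\prec y\prec z;\ x:=y)$.
\end{enumerate}
Consider the universal property
\[
\Phi_\omega=\AG\neg\At{err}\ \wedge\ \Box\bigl(\At{ord}\to\mu Z.\Box Z\bigr),
\]
in which $\mu Z.\Box Z$ says that there is no infinite run.

\begin{proof}[Proof of Theorem~\ref{thm:omega}]
By Lemma~\ref{lem:flow}, the system of a solution $\rho$ for $\Phi_\omega$
follows $R_\rho$. Branch~1 makes $R_\rho$ a strict linear order. Branch~2 excludes
infinite descending chains, and branch~3 excludes infinite ascending chains
with an upper bound. So $R_\rho$ is an infinite well-order in which each element
has finitely many predecessors, i.e., it has type $\omega$. Conversely, $\rho_R$
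is a solution whenever $R$ has type $\omega$. A permutation that commutes with a
solution $\rho$ is an automorphism of $R_\rho$, and hence is the identity.
\end{proof}

Infinite suborders of an order of type $\omega$ again have type $\omega$. We use
this as follows. Attach a second flowchart, which does not use $\mathit{err}$,
to the initial node. Let $\Psi$ be a property that has the same truth value over
all orders of type $\omega$. Then $\Phi_\omega\wedge\Psi$ has a
domain-independent solution iff this value is true.

In both reductions below, we identify each $d\succeq\cz$ with its distance from
$\cz$ in $\prec$. A register then represents a counter, and the zero test is
$x=\cz$. To increment $x$, guess $y\succ x$, certify that $(x,y)$ are
consecutive, and set $x:=y$. To decrement it, guess $y$ with
$\cz\preceq y\prec x$, certify that $(y,x)$ are consecutive, and set $x:=y$. The
reductions differ in how they certify.

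\subsection{Undecidability for the Whole Logic}\label{sec:undec}

We adapt the test used in \cite{MT16,EFK21}. To certify a pair, copy it into
registers $\mathit{lo},\mathit{hi}$ and pass through a node that has an extra
skip edge to a node $\mathit{test}$. From $\mathit{test}$, the flowchart executes
$z\any;\ \req\mathit{lo}\prec z\prec\mathit{hi}$ and ends in a node
$\mathit{gap}$. Simulate a two-counter machine in this way, and let
\[
\Psi=\mu Z.\Bigl(\At{halt}\vee
\bigl(\Box(\At{test}\to\AG\neg\At{gap})\wedge\Diamond Z\bigr)\Bigr).
\]
This says that $\mathit{halt}$ can be reached by a run on which every certified
pair is consecutive. Over any order of type $\omega$, it holds iff the machine
halts.

\subsection{\TOWER-Hardness for Nested Properties}\label{sec:tower}

Let $N_0=1$ and $N_{i+1}=2^{N_i}$. Given a counter machine and $n$ in unary, it
is \TOWER-complete to decide whether the machine halts from zero counters
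without any counter exceeding $N_n$ \cite{Sch16}. We build a sequence of
yardsticks, in the style of \cite{Sto74}.

We write $\pi\sqcap\pi'$ for a \emph{branching node} $c$ with exactly two skip
edges, which lead to the first nodes $c'$ of $\pi$ and $c''$ of $\pi'$. A
branching configuration \emph{accepts} if both its successors do. Any other
configuration accepts if it is at the node $\mathit{acc}$ or some successor
accepts. With $c$ ranging over branching nodes, acceptance is expressed by
\[
\Win=\mu Z.\Bigl(\At{acc}\vee
\bigl(\textstyle\bigwedge_c\neg\mathsf{At}(c)\wedge\Diamond Z\bigr)\vee
\bigvee_c\bigl(\mathsf{At}(c)\wedge\Diamond(\mathsf{At}(c')\wedge Z)
\wedge\Diamond(\mathsf{At}(c'')\wedge Z)\bigr)\Bigr).
\]
Its negation is universal, so $\Win$ is nested.

The flowchart first chooses $h_0,\dots,h_n\succ\cz$ and reaches a node
$\mathit{start}$. It contains procedures $\Test_i(w,x,y)$, each with its own
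registers. A call copies the arguments and jumps to the procedure, and never
returns. The procedure $\Test_0(w,x,y)$ requires $x=\cz\to y=w$ and moves to
$\mathit{acc}$. The procedure $\Test_{i+1}(w,x,y)$ is
\[
\begin{array}{l}
v:=\cz;\ p:=\cz;\\
\mathbf{while}\ p\ne h_i\ \mathbf{do}\\
\qquad z\any;\ \req v\prec z\prec w;\ (v:=z\ \sqcap\ w:=z);\\
\qquad p'\any;\ (\Test_i(h_i,p,p')\ \sqcap\ p:=p');\\
\req(x=v\to y=w);\ \text{move to }\mathit{acc}.
\end{array}
\]

\begin{lemma}\label{lem:test}
Suppose that $h_j=N_j$ for all $j<i$. For $w\geq1$, $\Test_i(w,w,w)$ accepts iff
$w\ge N_i$. For $0\le x<N_i$, $\Test_i(N_i,x,y)$ accepts iff $y=x+1$.
\end{lemma}

\begin{proof}
The case $i=0$ is immediate. For $i+1$, the induction hypothesis shows that the
call in the loop accepts exactly when $p'=p+1$. So the loop runs $N_i$ times in
an accepting computation. The choices of $z$ form a complete binary tree of
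depth $N_i$, whose leaves divide the initial interval $[0,w]$ into $N_{i+1}$
intervals of positive length. Such a tree exists iff $w\ge N_{i+1}$. If $x$ is
the initial value of $w$, the last requirement is vacuous. If that value is
$N_{i+1}$, the leaves are exactly the unit intervals, and for $x<N_{i+1}$ the
last requirement holds at all leaves iff $y=x+1$.
\end{proof}

The node $\mathit{start}$ has skip edges to nodes $\mathit{main}$ and
$\mathit{long}$. From $\mathit{main}$, the flowchart branches with $\sqcap$ into
all calls $\Test_i(h_i,h_i,h_i)$ and into a simulation of the machine. The
simulation requires all counters to stay $\preceq h_n$, certifies a pair $(x,y)$
by branching off into $\Test_n(h_n,x,y)$, and accepts on halting. From
$\mathit{long}$, the flowchart chooses $i$ and $z$ with $\cz\prec z\prec h_i$, and
calls $\Test_i(z,z,z)$. Let
\[
\Psi=\EF\bigl(\At{start}\wedge\Diamond(\At{main}\wedge\Win)
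\wedge\Diamond(\At{long}\wedge\neg\Win)\bigr).
\]
Suppose that $h_i\ne N_i$ for some $i$, and take the least one. By
Lemma~\ref{lem:test}, $\mathit{main}$ does not accept if $h_i<N_i$, and
$\mathit{long}$ accepts if $h_i>N_i$. If instead $h_i=N_i$ for all $i$, then
$\mathit{long}$ does not accept, and $\mathit{main}$ accepts iff the machine
halts within the bound. So, over any order of type $\omega$, $\Psi$ holds iff the
machine halts within the bound. The property $\Phi_\omega\wedge\Psi$ is nested,
and the construction takes polynomial time.

\section{Conclusion}

For bounded GKABs and domain-independent correctness, stateless repair policies
can meet exactly the specifications that can be met by comparing individuals in
an order of type $\omega$. This makes it possible to synthesize the
inconsistency management of a process from its specification. The table below
summarizes the results, for unary bounds and services of bounded arity. Every
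complexity class listed is tight.

\begin{center}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{Solution}&\multicolumn{2}{c}{Domain-independent solution}\\
Properties&run-bounded&state-bounded&run-bounded&state-bounded\\\hline
universal&\NEXP&\NEXP&\NEXP&\NEXP\\
nested&undecidable&undecidable&\NEXP&\TOWER\\
all of $\mula$&undecidable&undecidable&\NEXP&undecidable
\end{tabular}
\end{center}

Our results do not cover policies that remember the history of a run, or repairs
that invent individuals. In both cases the finite colouring in
Theorem~\ref{thm:collapse} is no longer available.

\appendix

\section{Properties of Ordered Games}\label{app:games}

\subsection{Gap Equivalence and Inflationary Games}

The first proof is the usual Ehrenfeucht--Fra\"iss\'e argument for linear orders.

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
Removing corresponding elements merges or discards corresponding gaps. Two
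merged gaps have equal size unless both contain a gap of size at least $K$. This
proves the first claim.

For the second, it suffices to add one number $x$ under the assumption
$X\equiv_{2K+1}Y$, and then iterate. If $x$ lies above $X$, or in a gap whose
size is the same in $Y$, copy its distance from the lower end. Otherwise both
gaps have at least $2K+1$ elements. If fewer than $K$ elements of the gap lie on
one side of $x$, leave equally many on that side of the new element of $Y$. The
other side then has at least $K$ elements in both sets. If neither side has
fewer than $K$, leave at least $K$ on each side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inflationary}]
Relate $(q,X)$ to $(q,Y)$ if $X\equiv_{2^{r-|X|}-1}Y$. Since moves only add
numbers, Lemma~\ref{lem:extend} shows that this equivalence is a bisimulation.
It preserves owners and priorities, and hence winners. It has at most $n2^{r^2}$
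classes. Each class has a representative whose gaps are smaller than $2^r$. Every
successor of this representative is equivalent to a successor whose gaps are
also smaller than $2^r$, obtained by shrinking the new gaps at the top. So the
quotient can be computed from the positions with numbers below $r2^r$. A finite
parity game of size $m$ is solvable in time $m^{O(p)}$ \cite{Zie98}.
\end{proof}

\subsection{One-Sided Games}

In a one-sided game, every edge type of Verifier is available at every position
of its source location. We may therefore replace her dead ends by self-loops of
odd priority. A positional strategy then wins iff the graph restricted to it has
no \emph{odd path} from the start position, that is, no infinite path whose
largest recurring priority is odd.

We write $U<V$ if all elements of $U$ are below all elements of $V$. A
\emph{lasso} consists of a path from the start position to some $(q,C\cup U)$,
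followed by a nonempty path to $(q,C\cup V)$ whose largest priority is odd, where
$C<U<V$. The second path is its \emph{loop}. The sets may be empty. Related
criteria are used for integral relational automata \cite{Cer94}.

\begin{lemma}\label{lem:lasso}
An ordered graph over $\N$ has an odd path from $(q_0,\emptyset)$ iff it has a
lasso.
\end{lemma}

\begin{proof}
Take an odd path with largest recurring priority $p$, and a suffix that contains
no larger priority. View sets as increasing tuples. The suffix has an infinite
subsequence with a single location in which each coordinate is constant or
increasing. The constant coordinates are the lowest ones, and form $C$. Take the
first member $(q,C\cup U)$ of the subsequence, and a member $(q,C\cup V)$ so late
that $U<V$ and $p$ occurs in between. This is a lasso.

Conversely, let a lasso use fewer than $M$ numbers. Choose sets
$C'<U_0<U_1<\cdots$ of positive multiples of $M$, with $|C'|=|C|$ and
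$|U_i|=|U|$. There is room to embed the first path increasingly so that it ends
in $(q,C'\cup U_0)$. For each $i$, there is also room to embed the loop so that
it leads from $(q,C'\cup U_i)$ to $(q,C'\cup U_{i+1})$. The concatenation is an
odd path.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onesided}]
Up to increasing renaming, the finite paths over $\N$ and over $\Q$ are the same.
The \emph{summary} of a nonempty finite path consists of its first and last
locations, the pattern of its first and last sets, and its largest priority.
Every finite increasing map on $\Q$ extends to an automorphism. So over $\Q$, a
summary that is realized at all is realized between any two sets with its
pattern.

We can therefore compute all summaries by starting from the edges and repeatedly
appending an edge, trying every relative order of the three sets involved. There
are $2^{O(r)}$ such orders and $n^32^{O(r)}$ summaries. This determines the
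reachable locations, and whether a lasso exists, in time polynomial in $n$ and
$2^r$.

Now suppose that Verifier wins a one-sided game from $(q_0,\emptyset)$, and let
$\sigma$ be a positional winning strategy, defined at all her positions. Colour
each set $X$ of size at most $r$ by the edge types that $\sigma$ chooses at the
positions $(q,X)$. Let $H$ be infinite and homogeneous for every size. If Refuter
keeps to $H$, the play stays in $H$, because Verifier adds no numbers. Renaming
$H$ increasingly to $\N$ gives a winning strategy that always chooses the same
edge type at the same location.

It thus suffices to guess one edge type for each of Verifier's locations. What
remains is an ordered graph, and we check that it has no lasso.
\end{proof}

\subsection{The Cut-Off}

The proof combines a finite version of the preceding argument with a separation
of small and large gaps, in the spirit of Rackoff's argument \cite{Rac78}.

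\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
We construct a function $\Ram$, with $\Ram(B)>B$, that has the following
property.
\begin{quote}
$(*)$ Let every gap of $X$ be either \emph{small}, of size at most $B$, or
\emph{large}, of size at least $\Ram(B)$. Let $Y$ arise from $X$ by changing the
sizes of the large gaps arbitrarily. If Verifier wins from $(q,X)$, she wins from
$(q,Y)$.
\end{quote}
Given $(*)$, put $K_0=0$, $K_{j+1}=\Ram(K_j)$ and $K=K_{r+1}$. A set $X$ has at
most $r$ gaps, so for some $j\le r$ none has a size strictly between $K_j$ and
$K_{j+1}$. If $X\equiv_KY$, the gaps of size at most $K_j$ are unchanged in $Y$.
So $(*)$ transfers a win of Verifier from $X$ to $Y$, and the converse follows by
symmetry.

To prove $(*)$, assume that $X\neq\emptyset$. Let $S$ be the union of $X$ and its
small gaps, so that $|S|\le r(B+1)$. Let $I_1,\dots,I_t$ be the large gaps. An
\emph{expansion} is a linear order obtained from $S$ by inserting linear orders
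$J_1,\dots,J_t$ in the places of the large gaps, and $J_\infty$ at the top. Both
$(\N,X)$ and $(\N,Y)$ are expansions, and in each we call the start position
$P_0$. The \emph{profile} of a position consists of its location, its part in
$S$, and the number of its elements in each $J_i$. Put
\[
M=3r+3rn\bigl(2r(B+4)+1\bigr)^r .
\]

\smallskip\noindent\emph{A strategy that depends only on profiles.}
Let $\sigma$ be a positional strategy, defined at all positions of Verifier, that
wins from $(q,X)$. By Ramsey's theorem there is an infinite $H_\infty$ above $X$
with the following property. At a position over $[0,\max X]\cup H_\infty$, the
edge type chosen by $\sigma$ depends only on the location and on the part in
$[0,\max X]$.

Next, colour each $Z=\{z_1<\dots<z_j\}\subseteq\{1,\dots,\Ram(B)\}$ with $j\le r$
by a table. The table is indexed by a location of Verifier, a subset
$S'\subseteq S$, and a map $\lambda:\{1,\dots,j\}\to\{1,\dots,t\}$, where
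$|S'|+j$ does not exceed the arity of the location. Form the position that
consists of $S'$, the $z_i$-th element of $I_{\lambda(i)}$ for each $i$, and as
many elements of $H_\infty$ as the arity requires. The table entry is the edge
type that $\sigma$ chooses there.

The number of colours is elementary in $n,r,B$. Choose $\Ram(B)$ so large that
every colouring with that many colours has a set of size $rM$ that is
homogeneous for each $j\le r$. Applying the bound of \cite{ER52} once for each
$j$ shows that a tower of $O(r^2)$ exponentials over $n+r+B$ suffices. This gives
the stated bound on $K$.

Split the homogeneous set into consecutive blocks of size $M$, and let $H_i$ be
the copy of the $i$-th block in $I_i$. The set
$L=S\cup H_1\cup\dots\cup H_t\cup H_\infty$ is an expansion of type $\omega$. Two
positions over $L$ with the same profile are described by the same $S'$ and
$\lambda$, so $\sigma$ chooses the same edge type at both. As $M\ge r$, all
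profiles occur in $L$. We obtain a strategy $\tau$ that depends only on profiles
and is defined in every expansion. It wins from $P_0$ over $L$, since its plays
there are plays of $\sigma$.

\smallskip\noindent\emph{Shortening a counterexample.}
Suppose that $\tau$ does not win from $P_0$ in $(\N,Y)$. After absorbing
$[0,\max Y]$, the graph restricted to $\tau$ is an ordered graph. By
Lemma~\ref{lem:lasso}, it has a lasso with $U,V\subseteq J_\infty$. Embed this
lasso in the expansion in which every $J_i$ is a copy of $\Q$.

Split the loop at a position of largest priority. The lasso now consists of
three paths. Let $W$ be the union of $S$ and the sets at their endpoints, so that
$|W|\le r(B+4)$. Call two positions equivalent if an automorphism of the
expansion that fixes $W$ pointwise maps one to the other. A class is determined
by the location and by the place of each element in or between the elements of
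$W$. So there are at most $n(2|W|+1)^r$ classes. The automorphisms preserve
profiles, and hence the edges allowed by $\tau$.

Suppose that two inner positions of one of the three paths are equivalent.
Delete the part between them, and apply to the rest of that path the automorphism
that sends the later position to the earlier one. The path keeps its endpoints,
stays nonempty, and acquires no new priority. Repeating this, we get a lasso in
which each of the three paths has at most $n(2|W|+1)^r$ inner positions. It uses
at most $M$ elements outside $S$.

This lasso embeds into $L$ with its profiles preserved. Absorb
$L\setminus H_\infty$ and apply Lemma~\ref{lem:lasso}. We get an odd path from
$P_0$ over $L$ that is consistent with $\tau$, although $\tau$ wins there. This
contradiction proves $(*)$.
\end{proof}

\section{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
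By Theorem~\ref{thm:collapse}, the problems in (a), (b) and (c) are all
equivalent to the existence of an ordered solution, and solutions for universal
properties are domain independent. Sections~\ref{sec:universal},
\ref{sec:det} and~\ref{sec:nested} give the respective upper bounds, and each
procedure returns the table of a solution. The first reduction in
Section~\ref{sec:acyclic} uses a universal property and no services, so it gives
hardness for both (a) and (b). Section~\ref{sec:tower} gives hardness for (c).
The two claims in (d) follow from the second reduction in
Section~\ref{sec:acyclic} and from Section~\ref{sec:undec}.
\end{proof}

\end{document}
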